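\documentclass{article}
\usepackage{fullpage,times,natbib,amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\z}{\mathbf{z}}

\title{Causal Markov Decision Processes: A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Meisami and Tewari showed that their algorithm C-UCBVI has regret $\tilde O(HS\sqrt{ZT})$ with high probability over $T$ steps of a causal Markov decision process with horizon $H$, $S$ states and $Z$ configurations of the parent variables. We give a short proof of this theorem for the same algorithm under the same assumptions. After the usual optimism step, the proof tracks one quantity, the product of the shifted visit counts. Its only probabilistic inequalities are Hoeffding's, for independent samples, and Markov's. It needs no Azuma inequality, no pigeonhole summation and no separate accounting for rarely visited pairs. The resulting bound has no lower-order term, and follows from the stronger fact that the sum of the \emph{squared} episode regrets is polylogarithmic in $T$. The same argument covers the factored algorithm CF-UCBVI.
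\end{abstract}

\section{Introduction}

A reinforcement learning agent has to learn the dynamics of its environment while collecting reward, and its regret measures what this learning costs. Without further structure, the cost grows with the number of actions. This is a serious obstacle when an action is a joint setting of many variables, such as the doses of several drugs.

\citet{lu2021} introduced causal Markov decision processes (C-MDPs) for such problems. In a C-MDP, an action influences the reward and the next state only through some parent variables, whose law given the state and action is known. Their main theorem bounds the regret of an optimistic algorithm, C-UCBVI, by $\tilde O(HS\sqrt{ZT})$, whatever the number of actions.

Much of their proof is spent adding up exploration bonuses. The sum is split into four parts, according to whether a pair has been visited and whether a term is realized or is a fluctuation. Two parts are bounded by Azuma's inequality, one by an integral comparison and one by counting. A third use of Azuma's inequality handles the state transitions.

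We avoid summing the bonuses over episodes. Let $N_k(x)$ be the number of visits to the state-parent pair $x$ before episode $k$, and consider
\[
\Phi_k=\prod_{x}\bigl(H+N_k(x)\bigr).
\]
When the confidence bounds hold, an episode with regret $\Delta$ multiplies $1/\Phi_k$, in conditional expectation, by at most $\exp(-\Delta^2/C)$, where $C=\tilde O(H^3S)$. Over $K$ episodes, however, $\Phi_k$ grows by a factor of at most $(1+K)^{SZ}$. So the squared regrets sum to $\tilde O(H^3S^2Z)$, and the theorem follows by Cauchy--Schwarz.

This paper contributes the following.
\begin{enumerate}
\item We give a short, self-contained proof of the regret bound for C-UCBVI (Theorem~\ref{thm:c}). The bound is explicit, holds for every $K$, and omits no terms.
\item We obtain the regret bound for CF-UCBVI (Theorem~\ref{thm:cf}) by using one such product for each scope.
\end{enumerate}

\section{Related Work}

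The only proof of the C-UCBVI bound that we know is the original one, which adapts the analysis of UCBVI \citep{azar2017}. For ordinary MDPs, the simplest high-probability analysis of comparable bonuses that we know is that of \citet{neu2020}. They bound the regret by the realized bonuses plus a martingale deviation term, after which the bonuses are summed by counting. Their counts are kept separately for each stage, so each increases by at most one per episode.

In C-UCBVI the counts are pooled over stages and frozen during an episode, so a count can jump by $H$. Transferring the standard analysis therefore takes three steps after optimism: martingale concentration, summation of the bonuses, and a correction for small, outdated counts.\footnote{The bounds on the terms $(b)$ and $(b')$ in Claim~2 of \citet{lu2021} leave out this correction. For example, when $S=Z=1$, all $H$ steps of the first episode have count zero, while the bound on $(b')$ allows for one such step. The omission affects only lower-order terms.} See \citet[Appendix~H]{efroni2021} for such a treatment of pooled counts, based on Freedman's inequality. Our Claims~\ref{cl:square} and~\ref{cl:product}, each a few lines long, replace all three steps together with the martingale inequality they invoke.

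The ingredients have earlier sources. Lemma~\ref{lem:opt} is the standard optimism argument, and we claim no novelty for it. Its proof uses the union bound over subsets of \citet{weissman2003} and the pre-sampling device described by \citet{lattimore2020}. Bounding squared regrets by the growth of a determinant is the usual method for linear bandits \citep{dani2008,abbasi2011}, and $\Phi_k$ is the determinant of a diagonal design matrix with regularizer $H$. Exponential supermartingales were used to compare visit counts with their conditional means by \citet{dann2017}. \citet{lee2025} trade a free parameter against expected sums of inverse counts, as we do in Claim~\ref{cl:square}, for an algorithm whose bonus is proportional to $1/N$. The factor-by-factor comparison in Appendix~\ref{app:cf} follows \citet{osband2014}. Our simplification comes from building the supermartingale directly on the reciprocal of the determinant, so that one computation does both the counting and the concentration.

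\section{Preliminaries}

We use the model of \citet{lu2021} and recall the part of it that the algorithms use.

\paragraph{Causal MDP (C-MDP).}
Let $\cS$ be the set of states, $\mathcal A$ the set of interventions and $\cZ$ the set of joint values of the parents of the reward and the next state. Put $\cX=\cS\times\cZ$. There are $K$ episodes of $H$ steps each, and $T=KH$. Episode $k$ starts from a state $s_{k,1}$ that an adversary may choose based on the past. At step $h$ the learner picks $a_{k,h}$ and observes $\z_{k,h}\sim P(\cdot|s_{k,h},a_{k,h})$. Writing $x_{k,h}=(s_{k,h},\z_{k,h})$, the mean reward is $R(x_{k,h})$ and the next state is $s_{k,h+1}\sim\PP(\cdot|x_{k,h})$. Both laws are conditional on the whole past. We write $\PP V(x)=\sum_y\PP(y|x)V(y)$.

\begin{assumption}[Regularity]
The sets $\cS,\mathcal A,\cZ$ are finite, with $|\cS|=S$ and $|\cZ|=Z$. The learner knows $P$ and $R:\cX\to[0,1]$, but not $\PP$.
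\end{assumption}

\paragraph{Causal Factored MDP (CF-MDP).}
This is a C-MDP with $\cS=\cS_1\times\dots\times\cS_m$ and known scopes $I_1,\dots,I_m\subseteq\{1,\dots,m\}$ such that
\[
\PP(y|s,\z)=\prod_{i=1}^m\PP_i\bigl(y[i]\,\big|\,s[I_i],\z\bigr).
\]
Here $s[I]$ is the restriction of $s$ to the coordinates in $I$. It ranges over a set $\cS[I]$ of size $S[I]$, and $S_i=|\cS_i|$. The reward $R\in[0,1]$ is a sum of local terms, but we will not need this.

\paragraph{Regret.}
Let $V_h^\pi(s)$ be the expected reward of policy $\pi$ over steps $h,\dots,H$, starting from $s$. The optimal values satisfy $V^*_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
V_h^*(s)=\max_{a}\sum_{\z}P(\z|s,a)\,q_h^*(s,\z),\qquad q_h^*=R+\PP V_{h+1}^*\le H.
\end{equation}
If $\pi_k$ is the policy of episode $k$, the regret is
\[
R_K=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\in[0,H].
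\]
We write $\E_k$ for expectation given everything observed up to and including $s_{k,1}$. Throughout, $\delta\in(0,1)$.

\paragraph{Hoeffding's Inequality.}
The average of $n$ i.i.d.\ variables with values in $[0,H]$ differs from its mean by more than $c/\sqrt n$ with probability at most $2e^{-2c^2/H^2}$, for every $c>0$ \citep{hoeffding1963}.

\section{Causal UCBVI}

Let $N_k(x)$ count the visits to $x\in\cX$ in episodes $1,\dots,k-1$, and let $\hat\PP_k(\cdot|x)$ be the empirical law of the states that followed them. The bonus of \citet{lu2021} is
\[
b_k(x)=\frac{c}{\sqrt{N_k(x)}},\qquad c=7HL\sqrt S,\qquad L=\log(5SHKZT/\delta)>1.
\]
When $N_k(x)=0$ we take $b_k(x)=\infty$ and let $\hat\PP_k(\cdot|x)$ be any distribution. This reproduces their rule that an unvisited pair has value $H$. Algorithm~\ref{alg} is their algorithm in this notation.

\begin{algorithm}[ht]
\caption{C-UCBVI \citep{lu2021}}\label{alg}
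\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE $V_{k,H+1}=0$
\FOR{$h=H,\dots,1$}
\STATE $q_{k,h}=\min\{H,\;R+\hat\PP_kV_{k,h+1}+b_k\}$
\STATE $V_{k,h}(s)=\max_a\sum_{\z}P(\z|s,a)\,q_{k,h}(s,\z)$ for all $s$, with $\pi_k(s,h)$ a maximizer
\ENDFOR
\STATE Play $\pi_k$ for one episode.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:c}
With probability at least $1-\delta$, C-UCBVI satisfies
\[
\sum_{k=1}^K\Delta_k^2\le 1600\,L^3H^3S^2Z
\qquad\text{and hence}\qquad
R_K\le 40\,L^{3/2}HS\sqrt{ZT}.
\]
\end{thm}

The second inequality gives $R_K=\tilde O(HS\sqrt{ZT})$, which is Theorem~1 of \citet{lu2021}. The proof is in Appendix~\ref{app:c}.

\section{Causal Factored-UCBVI}\label{sec:cf}

In a CF-MDP, put $\cX_i=\cS[I_i]\times\cZ$, and for $x=(s,\z)$ put $x^i=(s[I_i],\z)\in\cX_i$. Let $N_{k,i}$ count the visits to each element of $\cX_i$ before episode $k$, and let $\hat\PP_{k,i}$ be the empirical estimate of $\PP_i$. The algorithm CF-UCBVI of \citet{lu2021} is Algorithm~\ref{alg} with $\hat\PP_k(y|x)=\prod_i\hat\PP_{k,i}(y[i]\,|\,x^i)$ and
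\[
b_k(x)=\sum_{i=1}^m\frac{c_i}{\sqrt{N_{k,i}(x^i)}},\qquad c_i=7HL\sqrt{S_i},\qquad
L=\log\Bigl(5\sum_{i=1}^mS[I_i]HKZT/\delta\Bigr).
\]
Zero counts are treated as before.

\begin{thm}\label{thm:cf}
With probability at least $1-\delta$, CF-UCBVI satisfies
\[
R_K\le 40\,L^{3/2}H\sum_{i=1}^m\sqrt{S_iS[I_i]ZT}.
\]
\end{thm}

This gives Theorem~2 of \citet{lu2021}. The proof is in Appendix~\ref{app:cf}.

\section{Discussion}

Two choices keep the proof short. Working with conditional expectations over a whole episode means that the randomness of the parents and of the next states never has to be separated. Shifting the counts by $H$ makes the inverse counts of an episode sum to at most one, even when a pair is new or is visited many times in that episode.

The bound on squares says more than the regret bound. On the same event, for every $\epsilon>0$, at most $1600L^3H^3S^2Z/\epsilon^2$ of the $K$ episodes have regret above $\epsilon$. There is a small price inside the $\tilde O$: our leading term carries $L^{3/2}$, where the calculation of \citet{lu2021} has $L$.

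\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}.

\bibitem[Azar et~al.(2017)]{azar2017}
Azar, M.~G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. In \emph{ICML}.

\bibitem[Dani et~al.(2008)]{dani2008}
Dani, V., Hayes, T.~P., and Kakade, S.~M. (2008). Stochastic linear optimization under bandit feedback. In \emph{COLT}.

\bibitem[Dann et~al.(2017)]{dann2017}
Dann, C., Lattimore, T., and Brunskill, E. (2017). Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. In \emph{NeurIPS}.

\bibitem[Efroni et~al.(2021)]{efroni2021}
Efroni, Y., Merlis, N., and Mannor, S. (2021). Reinforcement learning with trajectory feedback. In \emph{AAAI}. arXiv:2008.06036.

\bibitem[Hoeffding(1963)]{hoeffding1963}
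Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
Lattimore, T. and Szepesv\'ari, C. (2020). \emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Lee and Oh(2025)]{lee2025}
Lee, H. and Oh, M. (2025). Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}. arXiv:2503.00810.

\bibitem[Lu et~al.(2021)]{lu2021}
Lu, Y., Meisami, A., and Tewari, A. (2021). Causal Markov decision processes: Learning good interventions efficiently. arXiv:2102.07663.

\bibitem[Neu and Pike-Burke(2020)]{neu2020}
Neu, G. and Pike-Burke, C. (2020). A unifying view of optimism in episodic reinforcement learning. In \emph{NeurIPS}. arXiv:2007.01891.

\bibitem[Osband and Van~Roy(2014)]{osband2014}
Osband, I. and Van~Roy, B. (2014). Near-optimal reinforcement learning in factored MDPs. In \emph{NeurIPS}.

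\bibitem[Weissman et~al.(2003)]{weissman2003}
Weissman, T., Ordentlich, E., Seroussi, G., Verd\'u, S., and Weinberger, M.~J. (2003). Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Laboratories.
\end{thebibliography}

\appendix

\section{Proof for Theorem~\ref{thm:c}}\label{app:c}

\subsection{Main Proof}

Define
\[
w_k(x)=\min\Bigl\{H,\frac{2c}{\sqrt{N_k(x)}}\Bigr\},\qquad
U_k=\sum_{h=1}^H\frac1{H+N_k(x_{k,h})}\in[0,1],\qquad u_k=\E_kU_k.
\]
We start from the usual consequence of optimism, proved in Section~\ref{app:opt}.

\begin{lemma}[Optimism]\label{lem:opt}
With probability at least $1-\delta/2$, for all $k$,
\[
\Delta_k\le D_k:=\min\Bigl\{H,\ \E_k\sum_{h=1}^Hw_k(x_{k,h})\Bigr\}.
\]
\end{lemma}

The first claim shows that $u_k$ is large in a costly episode.

\begin{claim}\label{cl:square}
$D_k^2\le4HBu_k$, where $B=H^2+4c^2$.
\end{claim}

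\begin{proof}
Assume $D_k>0$ and put $\epsilon=D_k/(2H)\le1$, a number determined at the start of episode $k$. If $w_k(x)>\epsilon$, then
\[
\epsilon\,w_k(x)\bigl(H+N_k(x)\bigr)\le H^2+w_k(x)^2N_k(x)\le B.
\]
Hence $w_k(x)\le\epsilon+\dfrac{B}{\epsilon(H+N_k(x))}$ for every $x$. Summing along the episode and applying $\E_k$ gives $D_k\le D_k/2+2HBu_k/D_k$, which rearranges to the claim.
\end{proof}

The second claim shows that the $u_k$ have a small sum. It holds for any learner.

\begin{claim}\label{cl:product}
$\E\exp\bigl(\frac12\sum_{k=1}^Ku_k\bigr)\le(1+K)^{|\cX|}$.
\end{claim}

\begin{proof}
Let $\Phi_k=\prod_{x\in\cX}(H+N_k(x))$. Expanding the product below and keeping the constant and linear terms,
\[
\frac{\Phi_{k+1}}{\Phi_k}=\prod_{x\in\cX}\Bigl(1+\frac{N_{k+1}(x)-N_k(x)}{H+N_k(x)}\Bigr)\ge1+U_k.
\]
Since $1/(1+t)\le1-t/2$ on $[0,1]$, we get $\E_k[\Phi_k/\Phi_{k+1}]\le1-u_k/2\le e^{-u_k/2}$. Applying $\E_K,\dots,\E_1$ in turn,
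\[
\E\Bigl[e^{\sum_ku_k/2}\,\frac{\Phi_1}{\Phi_{K+1}}\Bigr]=\E\prod_{k=1}^K\Bigl(e^{u_k/2}\frac{\Phi_k}{\Phi_{k+1}}\Bigr)\le1.
\]
No count exceeds $KH$, so $\Phi_1/\Phi_{K+1}\ge(1+K)^{-|\cX|}$.
\end{proof}

By Claim~\ref{cl:product} and Markov's inequality, with probability at least $1-\delta/2$,
\[
\sum_{k=1}^Ku_k\le2SZ\log(1+K)+2\log(2/\delta)\le2SZL,
\]
where the last step uses $2(1+K)/\delta\le e^L$. Also $B\le200L^2H^2S$. With Lemma~\ref{lem:opt} and Claim~\ref{cl:square}, this shows that with probability at least $1-\delta$,
\[
\sum_{k=1}^K\Delta_k^2\le4HB\sum_{k=1}^Ku_k\le1600\,L^3H^3S^2Z.
\]
Finally, $R_K\le\bigl(K\sum_k\Delta_k^2\bigr)^{1/2}\le40L^{3/2}HS\sqrt{ZT}$. \qed

\subsection{Proof for Lemma~\ref{lem:opt}}\label{app:opt}

We first show that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:conf}
\bigl|(\hat\PP_k-\PP)V(x)\bigr|\le b_k(x)\qquad\text{for all $k$, all $x$ and all }V\in[0,H]^{\cS}.
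\end{equation}
For each $x$, draw $T$ independent samples from $\PP(\cdot|x)$ in advance, and use the $j$th as the next state at the $j$th visit to $x$. This does not change the law of the process, and $\hat\PP_k(\cdot|x)$ is the empirical law of the first $N_k(x)$ samples. The left side of \eqref{eq:conf} is convex in $V$, so it suffices to treat $V\in\{0,H\}^{\cS}$. Apply Hoeffding's inequality to each such $V$, each $x$ and each sample size $1,\dots,T$. The total failure probability is at most
\[
|\cX|\,T\,2^{S+1}e^{-98SL^2}\le|\cX|\,Te^{-L}\le\delta/2.
\]

Now fix $k$ and a history up to $s_{k,1}$ for which \eqref{eq:conf} holds at this $k$. Since $0\le V_{k,h+1}\le H$, $R\ge0$ and $w_k=\min\{H,2b_k\}$, the definition of $q_{k,h}$ gives
\begin{equation}\label{eq:sandwich}
\min\{H,\;R+\PP V_{k,h+1}\}\le q_{k,h}\le R+\PP V_{k,h+1}+w_k.
\end{equation}
By the left inequality and \eqref{eq:bellman}, $V_{k,h+1}\ge V^*_{h+1}$ implies $q_{k,h}\ge q_h^*$, and so $V_{k,h}\ge V_h^*$. Backward induction from $V_{k,H+1}=V^*_{H+1}=0$ yields $V_{k,1}\ge V_1^*$. By the choice of $\pi_k$ and the right inequality,
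\[
\E_kV_{k,h}(s_{k,h})=\E_kq_{k,h}(x_{k,h})\le\E_k\bigl[R(x_{k,h})+V_{k,h+1}(s_{k,h+1})+w_k(x_{k,h})\bigr].
\]
Summing over $h$ gives
\[
V_1^*(s_{k,1})\le V_{k,1}(s_{k,1})\le V_1^{\pi_k}(s_{k,1})+\E_k\sum_{h=1}^Hw_k(x_{k,h}).
\]
Together with $\Delta_k\le H$, this proves the lemma. \qed

\section{Proof for Theorem~\ref{thm:cf}}\label{app:cf}

We use the notation of Section~\ref{sec:cf}. The coordinates of the next state are independent given $x$, so we may draw samples in advance separately for each $i$ and each $\xi\in\cX_i$. The union bound of Section~\ref{app:opt} then shows that, outside an event of probability at most $\sum_i|\cX_i|Te^{-L}\le\delta/2$,
\[
\bigl|(\hat\PP_{k,i}-\PP_i)f(\xi)\bigr|\le\frac{c_i}{\sqrt{N_{k,i}(\xi)}}
\qquad\text{for all $k$, $i$, $\xi\in\cX_i$ and }f\in[0,H]^{\cS_i}.
\]
Given $V\in[0,H]^{\cS}$, pass from $\PP V(x)$ to $\hat\PP_kV(x)$ by replacing one factor at a time. The $i$th replacement changes the value by $(\hat\PP_{k,i}-\PP_i)f(x^i)$, where $f\in[0,H]^{\cS_i}$ is an average of $V$ over the other coordinates. Hence \eqref{eq:conf} holds, and the rest of Section~\ref{app:opt} applies unchanged with $w_k=\min\{H,2b_k\}$. Since $t\mapsto\min\{H,t\}$ is subadditive on $[0,\infty]$, we obtain
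\[
\Delta_k\le\sum_{i=1}^mD_{k,i},\qquad
D_{k,i}=\min\Biggl\{H,\ \E_k\sum_{h=1}^H\min\biggl\{H,\frac{2c_i}{\sqrt{N_{k,i}(x^i_{k,h})}}\biggr\}\Biggr\}.
\]

Claims~\ref{cl:square} and~\ref{cl:product} use nothing about how the observed sequence $(x_{k,h})$ is generated. They therefore apply to the sequence $(x^i_{k,h})$ in $\cX_i$, with $c_i$ in place of $c$. Use Markov's inequality at level $\delta/(2m)$ for each $i$, and note that $2m(1+K)/\delta\le e^L$. With probability at least $1-\delta/2$, for all $i$,
\[
\sum_{k=1}^KD_{k,i}^2\le4H(H^2+4c_i^2)\cdot2|\cX_i|L\le1600\,L^3H^3S_iS[I_i]Z.
\]
Cauchy--Schwarz gives $\sum_kD_{k,i}\le40L^{3/2}H\sqrt{S_iS[I_i]ZT}$, and summing over $i$ completes the proof. \qed

\end{document}
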